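# Provable limits of log-concave annealing for estimating normalizing constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing estimates a normalizing constant from samples drawn along a path of distributions. Under perfect sampling, Chehab, Hyvärinen and Risteski found that a reweighted arithmetic path keeps the error bounded as the proposal and target move apart. That path consists of mixtures, which need not be log-concave even when both endpoints are. We ask what error is achievable if the intermediate distributions are built by rules that preserve log-concavity. First, we construct a path of Moreau envelopes along which $O(d/\varepsilon^2)$ samples give accuracy $\varepsilon$ for every log-concave target in dimension $d$, with no logarithmic factor and no condition number. Second, we prove that $\Omega(d/\varepsilon^2)$ samples are necessary at every inverse-polynomial accuracy, for any estimator and any adaptive choice of such distributions, even when gradients are available. This also sharpens the known lower bound for gradient queries alone. Third, adding a single arithmetic mixture lowers the cost to $O(d+1/\varepsilon^2)$. At high accuracy, preserving log-concavity therefore costs a factor of order $d$.

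## 1 Introduction

Normalizing constants of high-dimensional densities are usually computed by annealing, which samples from distributions interpolating between a tractable proposal and the target. The statistical theory of annealing commonly assumes that these samples are exact [1, 2]. In that setting, Chehab, Hyvärinen and Risteski [1] bounded the error of the geometric path by a squared parameter distance, typically of the order of the dimension. They also showed that the arithmetic path, reweighted with the normalizing constant, has constant error.

Perfect sampling is a stronger assumption for the second path than for the first. Between log-concave endpoints, the geometric path stays log-concave and can be sampled in polynomial time [5]. The arithmetic path mixes two distant components, and sampling it means getting their relative mass right. This raises the question of whether a better log-concave path, or a better estimator, could also remove the dimension from the error.

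In this paper, we define a family of *log-concave annealing methods* and determine its optimal error. We show the following:

1. First, every log-concave target is joined to a Gaussian by a log-concave path of Fisher–Rao length $O(\sqrt d)$. This yields an estimator using $O(d/\varepsilon^2)$ samples. Earlier reductions from integration to sampling lose logarithmic factors [4, 5, 6, 8].
2. Second, every method in the family needs $\Omega(d/\varepsilon^2)$ calls, even for well-conditioned targets. The best earlier bound we know for these targets is $d^{1-o(1)}/\varepsilon^{2-o(1)}$, for methods that have no sampler [3].
3. Third, one arithmetic mixture reduces the cost to $O(d+1/\varepsilon^2)$, so the restriction to log-concavity is what causes the factor $d$ at high accuracy.

## 2 Background

**Setting.** The target is $f_1=e^{-V}$, where $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $0<Z_1=\int f_1<\infty$. We estimate $\log Z_1$ to additive accuracy $\varepsilon$. Volumes of convex bodies are a special case. The letters $c,C$ denote positive universal constants, which may change from line to line.

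**Estimation error.** A path $(f_t)_{t\in[0,1]}$ with normalized densities $p_t$ has Fisher information $I(t)=\mathrm{Var}_{p_t}(\partial_t\log f_t)$. With $N$ samples and a fine discretization, annealed importance sampling and annealed noise-contrastive estimation have asymptotic mean squared error $N^{-1}\int_0^1I(t)\,dt$ [1, Theorem 1]. The same quantity governs path sampling [2], which averages $\partial_t\log f_t$ over the samples. Our bounds hold at finite $N$.

**Moreau envelopes.** For a positive semidefinite matrix $\Sigma$, let
$$V_\Sigma(z)=\min_{u\in\mathbb R^d}\Big\{V(z-\Sigma^{1/2}u)+\tfrac12|u|^2\Big\}.$$
This function is convex, and $V_0=V$. For $\Sigma=\tau\,\mathrm{Id}$ with $\tau>0$ we write $V_\tau$. It is differentiable, with $\nabla V_\tau(z)=(z-y)/\tau$, where $y$ minimizes $V(y)+|z-y|^2/(2\tau)$.

## 3 Log-concave annealing methods

**Intermediate distributions.** A *rule* is a convex function $\Phi:\mathbb R^d\times\mathbb R\to\mathbb R\cup\{+\infty\}$ that is nondecreasing in its last argument. We set $\Phi(z,+\infty)=\sup_v\Phi(z,v)$. A rule and a matrix $\Sigma$ define the log-concave density
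$$\pi(z)\propto\exp\big(-\Phi(z,V_\Sigma(z))\big).\tag{1}$$
The table gives examples with $\Sigma=0$ and any log-concave proposal $e^{-g}$.

| Name | Rule $\Phi(z,v)$ |
|---|---|
| Geometric path | $(1-t)g(z)+tv$ |
| Gaussian cooling [6] | $v+t\lvert z\rvert^2/2$ |
| Power mean [9] of negative order $-a$ | $a^{-1}\log\big((1-t)e^{ag(z)}+te^{av}\big)$ |
| Nested sampling | $g(z)$ if $v\le t$, and $+\infty$ otherwise |

The definition covers every continuous pointwise transformation that preserves log-concavity. Indeed, suppose $\Phi(z,V(z))$ is convex for all convex $V$. Affine potentials then force $\Phi$ to be convex, and arbitrarily steep parabolas force it to be nondecreasing in $v$.

**Definition of the methods.** A *log-concave annealing method* makes at most $N$ calls and then outputs an estimate $\widehat{\log Z_1}$. Calls are of two types:

- An *evaluation* specifies $x$ and returns $V(x)$ and $\nabla V(x)$.
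- A *sampling call* specifies $(\Phi,\Sigma)$ and returns a fresh exact sample $z$ from (1), together with $V_\Sigma(z)$ and $\nabla V_\Sigma(z)$.

Gradients are returned where they exist. The calls and the output are arbitrary measurable functions of earlier answers and a random seed. A method for a class of targets may request (1) only if it is normalizable for all targets in the class that are consistent with the earlier answers.

The requested distributions need not form a path, and computation is unrestricted. The family is invariant under affine changes of coordinates.

## 4 Statistical analysis

### 4.1 A path with linear error

Call the target *rounded* if $X\sim p_1$ satisfies
$$\mathrm{Cov}(X)\succeq\tfrac12\mathrm{Id},\qquad \mathbb E|X|^2\le202\,d.$$
An affine map that rounds the target can be found from $O(d)$ samples.

Rounding does not by itself make the usual geometric path short enough. Take the uniform target on $[-1,1]^d$ and the proposal $\mathcal N(0,\mathrm{Id}/T)$. For the proposal to put constant mass on the cube, we need $T\ge c\log d$. At precision $s\ge1$ along the path, each coordinate has $\mathrm{Var}(x_i^2)\ge c/s^2$. The length is thus at least $c\sqrt d\log\log d$.

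We smooth the boundary instead. Let $W=V+|\cdot|^2/2$. The *smoothing path* has three legs:
$$e^{-|z|^2/2}\ \xrightarrow{\ \text{geometric}\ }\ e^{-W_1}\ \xrightarrow{\ e^{-W_\tau},\ \tau\downarrow0\ }\ e^{-W}\ \xrightarrow{\ \text{geometric}\ }\ e^{-V}.$$
Completing the square gives
$$W_\tau(z)=\frac{|z|^2}{2(1+\tau)}+V_{\tau/(1+\tau)}\Big(\frac z{1+\tau}\Big),\tag{2}$$
so every distribution on the path has the form (1) after rescaling $z$.

**Theorem 1 (Linear error of the smoothing path).**

*(i) For a rounded target, the smoothing path can be parameterized so that $\int_0^1I(t)\,dt\le Cd$.*

*(ii) For every $N\ge Cd$, there is a log-concave annealing method with $N$ calls such that, for every log-concave target,*
$$\mathbb P\Big(\big|\widehat{\log Z_1}-\log Z_1\big|\le C\sqrt{d/N}\Big)\ge0.9 .$$

This is proven in Appendix A. The method needs no prior information about the target and uses two rounds of calls. The main step is that smoothing increases the log-normalization by at most $Cd\tau^\alpha$, for a universal $\alpha>0$. The costs of the dyadic scales of $\tau$ then form a geometric series, so no logarithm appears.

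### 4.2 No method does better

Let $\mathcal S$ be the class of smooth potentials with $V(0)=0$, $\nabla V(0)=0$ and $\frac12\mathrm{Id}\preceq\nabla^2V\preceq\frac32\mathrm{Id}$.

**Theorem 2 (Linear error of every log-concave annealing method).** *Let $k\ge1$ be an integer and $1\le N\le(cd/k)^k$. For every log-concave annealing method for $\mathcal S$ with $N$ calls, some $V\in\mathcal S$ satisfies*
$$\mathbb P\Big(\big|\widehat{\log Z_1}-\log Z_1\big|>c\sqrt{d/(k^5N)}\Big)\ge\tfrac12 .$$
*For $k=1$, this remains true when $\mathcal S$ is replaced by its subclass of Gaussian targets.*

This is proven in Appendix B, along the following lines. We draw $V$ at random and run the method. We then construct a perturbation $w$ that vanishes to first order at every point the method has seen, has mean at least $1/2$ under the target, and has Hessian $O(k^2/d)$. Replacing $V$ by $V+sw$ changes $\log Z_1$ by order $s$ and changes none of the answers.

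The samples could still reveal $s$, because their likelihood involves the normalizations of the densities (1). Convexity in $s$ of a log-normalization is what sharpens the posterior of $s$. For the arithmetic path, a constant shift gives $\log(1+Z_1e^{-s})$, whose curvature can be $1/4$. For a rule, a constant shift gives a concave function, by Prékopa's theorem. Lemma 4 shows that this concavity survives the perturbation $w$, up to an average error $O(k^4/d)$, uniformly over all rules.

### 4.3 Log-concave vs. arithmetic

**Theorem 3 (The price of log-concavity).** *Fix $A>0$, let $d$ be large enough in terms of $A$, and let $d^{-A}\le\varepsilon\le1$. Consider estimating $\log Z_1$ to accuracy $\varepsilon$, with probability $3/4$, for all log-concave targets.*

*(i) The optimal number of calls for a log-concave annealing method lies between $c_Ad/\varepsilon^2$ and $Cd/\varepsilon^2$, where $c_A>0$ depends only on $A$.*

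*(ii) If the method may also sample from one distribution on the arithmetic path, $C(d+1/\varepsilon^2)$ calls suffice.*

*Proof.* The upper bound in (i) is Theorem 1. For the lower bound we may assume $N\le d^{1+2A}$, and Theorem 2 then applies with $k=\lceil2A\rceil+2$.

Part (ii) combines the two-step idea of [1] with ratio importance sampling [19]. By Theorem 1, $Cd$ calls give $\hat Z$ such that $r=Z_1/\hat Z\in[1/e,e]$ with probability $0.9$. Now sample from the density proportional to $p_0+f_1/\hat Z$, where $p_0$ is the standard Gaussian. The statistic $f_1/(\hat Zp_0+f_1)$ lies in $[0,1]$ and has mean $r/(1+r)$. By Chebyshev's inequality, the logit of its average over $C/\varepsilon^2$ samples is within $\varepsilon$ of $\log r$ with probability $0.9$. ∎

For accuracies down to $\varepsilon=e^{-cd}$, taking $k=\lceil\log(d/\varepsilon^2)\rceil$ in Theorem 2 still gives the lower bound $cd/(\varepsilon^2\log^5(d/\varepsilon))$.

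## 5 Related work and limitations

The closest lower bound is that of Ge, Lee and Lu [3]. For each fixed $\gamma>0$, they show that $\Omega(d^{1-\gamma}\varepsilon^{-(2-\gamma)})$ evaluations are needed under the same Hessian bounds. Theorem 2 removes $\gamma$ at inverse-polynomial accuracy and allows sampling calls. Their bound also covers higher derivatives and arbitrarily small $\varepsilon$, which ours does not.

Kolmogorov [7] and Guo et al. [8] study a single geometric path on which only the energy of each sample is observed. Guo et al. show that the optimal cost there is $\Theta(q\log h/\varepsilon^2)$ when $\log h\le q$, where $q$ bounds the log-ratio of normalizations and $h$ bounds the mean energy. Those lower bounds do not constrain other paths. Algorithms for log-concave integration [4, 5, 6, 20] optimize total running time, and their annealing schedules carry logarithmic factors.

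Several ingredients come from earlier work. Moreau envelopes were used for constrained sampling in [14], and for a convex body their normalization is the Wills functional [15]. Lemma 1 follows the approach of [12, 13], which derive covering estimates from volumes of projections. Lemma 4 uses the Prékopa–Leindler inequality perturbatively, in the spirit of [17]. Our random potential is a spherical spin glass, and our perturbation is related to Vybíral's variant of the Schur product theorem [16]. Conditioning a random matrix on the queried directions is a familiar device in query lower bounds [18].

We count calls and make no claim about running time or practical constants. The lower bound concerns distributions of the form (1). It does not cover non-log-concave proposals or the conical lifting of [4]. We do not know whether Theorem 1(ii) can be achieved with $\Sigma=0$ throughout.

## 6 Conclusion

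For polynomial budgets $N\ge Cd$, the best squared error of log-concave annealing is of order $d/N$. The smoothing path attains it for all log-concave targets, and no method in the family improves on it even for well-conditioned ones. The dimension-free error of the arithmetic path therefore cannot be recovered by changing the estimator, the schedule or the log-concave proposal.

# Appendices

## A The smoothing path

Let $B$ be the Euclidean unit ball, and let $\mathsf N(K,L)$ be the least number of translates of $L$ that cover $K$. We use three published results.

- **Covariance estimation [10].** For a centered log-concave vector with identity covariance, the empirical second-moment matrix of $Cd$ independent copies is within $1/2$ of $\mathrm{Id}$ in operator norm, with probability at least $0.99$.
- **Slicing [11].** A log-concave probability density on $\mathbb R^j$ with covariance $\Gamma$ is bounded by $C^j(\det\Gamma)^{-1/2}$.
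- **Regular ellipsoids [12], extending Pisier's theorem for symmetric bodies.** There is a universal $\beta>0$ such that every convex body $K\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ with
$$\max\{\mathsf N(K,t\mathcal E),\mathsf N(\mathcal E,tK)\}\le\exp(Cdt^{-\beta})\qquad\text{for all }t\ge C.$$

### A.1 The effect of smoothing

In this subsection the target is rounded. Define
$$K=\{x:V(x)\le\min V+4d,\ |x|^2\le808d\},\qquad \ell(\tau)=\log\int e^{-W_\tau}.$$
By Lemma 7 and Markov's inequality, the convex body $K$ has $p_1(K)\ge1/2$. Moreover,
$$W\le\min V+408d\le\min W+408d\quad\text{on }K.\tag{3}$$

**Lemma 1 (Covering a ball).** *Let $b=1/2+1/\beta$. For $t\ge C$, we have $\mathsf N(\sqrt dB,t^2K)\le\exp(Cdt^{-1/b})$.*

*Proof.* By slicing, every $j$-dimensional marginal of $p_1$ has density at most $C^j$. Hence every $j$-dimensional orthogonal projection of $K$ has volume at least $c^j$.

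Let $a_1\le\dots\le a_d$ be the semi-axes of the regular ellipsoid $\mathcal E$ of $K$. Cover $K$ by at most $e^{Cj}$ translates of $C(d/j)^{1/\beta}\mathcal E$, and project onto the $j$ shortest axes. Comparing volumes gives $c^j\le\big(C(d/j)^{1/\beta}a_j/\sqrt j\big)^j$, so $a_j\ge c\sqrt d(j/d)^b$. Equivalently,
$$ta_j\ge2\sqrt d\,(j/\kappa)^b,\qquad\text{where }\kappa=d\,\big(2/(ct)\big)^{1/b}.$$

Let $m$ be the number of axes with $ta_j<2\sqrt d$, so that $m\le\kappa$. The projection of $\sqrt dB$ onto the other axes lies in $\frac t2\mathcal E$. For the first $m$ axes, use the volumetric bound $\mathsf N(L',L)\le\mathrm{vol}(L'+L/2)/\mathrm{vol}(L/2)$, valid for symmetric convex $L$. It covers the projection of $\sqrt dB$ by at most
$$\prod_{j\le m}\frac{6\sqrt d}{ta_j}\le3^m\Big(\frac{\kappa^m}{m!}\Big)^b\le(3e^b)^\kappa$$
translates of $\frac t2\mathcal E$. Thus $\mathsf N(\sqrt dB,t\mathcal E)\le e^{C\kappa}$. Multiply by $\mathsf N(t\mathcal E,t^2K)\le\exp(Cdt^{-\beta})$ and use $\beta>1/b$. ∎

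**Lemma 2 (Mass added by smoothing).** *Let $\alpha=1/(16b)$. For $0<\tau\le c$, we have $0\le\ell(\tau)-\ell(0)\le Cd\tau^\alpha$.*

*Proof.* The lower bound follows from $W_\tau\le W$. Put $f=e^{-W}$, $\eta=\tau^{1/8}$ and $R=\eta^2\sqrt d$. By Lemma 1 with $t^2=1/\eta$,
$$M:=\mathsf N(RB,\eta K)\le\exp(Cd\tau^\alpha).$$

Fix an integer $m\ge1$ and put $s=m\eta$. The ball $mRB$ is covered by $M$ sets $x_i+sK$. If $u=x_i+sx$ with $x\in K$, then log-concavity and (3) give
$$f\Big(\frac{z-x_i}{1+s}\Big)\ge f(z-u)^{\frac1{1+s}}f(x)^{\frac s{1+s}}\ge e^{-408ds}f(z-u).$$
Summing over $i$, integrating, and using $(1+s)^d\le e^{ds}$, we obtain
$$\int\sup_{|u|\le mR}f(z-u)\,dz\le Me^{409dm\eta}\int f.$$

Now $e^{-W_\tau(z)}=\sup_uf(z-u)e^{-|u|^2/(2\tau)}$. Splitting into the shells $jR\le|u|\le(j+1)R$ yields
$$e^{\ell(\tau)-\ell(0)}\le Me^{409d\eta}\sum_{j\ge0}\exp\Big(409dj\eta-\frac{j^2d}{2\sqrt\tau}\Big).$$
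For small $\tau$, the sum is at most $\sum_{j\ge0}e^{-j/(4\sqrt\tau)}\le1+4\sqrt\tau$. Take logarithms and use $\alpha\le1/8$. ∎

**Lemma 3 (Fisher information of smoothing).** *Let $S_\tau=-\partial_\tau W_\tau=\frac12|\nabla W_\tau|^2$. For $0<\tau\le1$, under the density proportional to $e^{-W_\tau}$,*
$$\mathbb E S_\tau=\ell'(\tau)\le Cd\tau^{\alpha-1},\qquad \mathrm{Var}\,S_\tau\le\frac{2\ell'(\tau)}\tau\le Cd\tau^{\alpha-2}.$$
*Moreover, $\ell$ is concave.*

*Proof.* The function $|z-y|^2/(2\tau)$ is jointly convex, so $W_\tau(z)$ is convex in $(z,\tau)$. By Prékopa's theorem, $\ell$ is concave on $(0,\infty)$. It is finite by (2), and continuous at $0$ by Lemma 2.

For $\lambda<\tau$, put $\tau'=\tau^2/(\tau-\lambda)$. Using the minimizer for $W_\tau(z)$ as a candidate for $W_{\tau'}(z)$ gives $W_{\tau'}\le W_\tau-\lambda S_\tau$. For any supergradient $m$ of $\ell$ at $\tau$, it follows that
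$$\log\mathbb Ee^{\lambda S_\tau}\le\ell(\tau')-\ell(\tau)\le\frac{m\lambda}{1-\lambda/\tau}.$$
This holds for $\lambda$ of both signs, with equality at $0$. Comparing Taylor expansions gives $\mathbb ES_\tau=m$ and $\mathrm{Var}\,S_\tau\le2m/\tau$. In particular, $\ell$ is differentiable.

Finally, $\ell'(\tau)\le(\ell(\tau)-\ell(0))/\tau\le Cd\tau^{\alpha-1}$ for $\tau\le c$. This extends to $\tau\le1$ because $\ell'$ is nonincreasing. ∎

### A.2 Estimation error

**Proof of Theorem 1(i).** On the middle leg, put $\tau=t^{2/\alpha}$. Lemma 3 gives $I(t)\le C(\tau/t)^2d\tau^{\alpha-2}=Cd$.

For a geometric leg $f_t=f_0e^{-tg}$, the function $m(t)=\mathbb E_{p_t}g$ satisfies $m'(t)=-\mathrm{Var}_{p_t}g=-I(t)$. So $\int_0^1I=J$, where $J=m(0)-m(1)$.

Between $e^{-V}$ and $e^{-W}$ we have $g=|x|^2/2$, hence $J\le101d$.

Between the standard Gaussian $p_0$ and $\pi\propto e^{-W_1}$ we have $g=W_1-|z|^2/2$. Let $y_*$ minimize $W$. By (3), $|y_*|^2\le816d$. By the definition of the envelope,
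$$\min W\le W_1(z)\le\min W+\tfrac12|z-y_*|^2 .$$
By (2), $W_1$ is $\frac12$-strongly convex, and its minimizer is $y_*$. Integration by parts gives $d=\mathbb E_\pi\langle z-y_*,\nabla W_1\rangle\ge\frac12\mathbb E_\pi|z-y_*|^2$. Therefore
$$J\le\tfrac12\mathbb E_{p_0}|z-y_*|^2+\tfrac12\mathbb E_\pi|z|^2\le Cd.$$
Running each leg in a third of the time proves the claim. ∎

**Proof of Theorem 1(ii).**

*Rounding.* For independent samples $X,X'$ from $p_1$, the vector $(X-X')/\sqrt2$ is centered, log-concave, and has the covariance of $X$. Whiten using the empirical second-moment matrix of $Cd$ such vectors. With probability $0.99$, the covariance then lies between $\frac23\mathrm{Id}$ and $2\,\mathrm{Id}$. Place the origin at one further sample. By Markov's inequality, the mean has squared norm at most $200d$ with conditional probability $0.99$.

The target is thus rounded with probability $0.98$, and $Z_1$ has changed by a known determinant. Condition on this event. We spend $n=\lfloor N/4\rfloor\ge d$ samples on each leg.

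*Geometric legs.* Independently for $j=1,\dots,n$, draw $t_j$ uniformly in $[(j-1)/n,j/n]$ and then $X_j\sim p_{t_j}$. The estimator $-n^{-1}\sum_jg(X_j)$ is unbiased for the log-ratio of normalizations, which equals $-\int_0^1m$. If $J_j$ is the decrease of $m$ on the $j$-th interval, its variance is at most
$$n^{-2}\sum_j(nJ_j+J_j^2)\le J/n+J^2/n^2\le Cd/n.$$

*Middle leg.* Put $\tau_j=(j/n)^{2/\alpha}$ and $s_j=\tau_j-\tau_{j-1}$. Then $s_j\le C\tau_j/j$ and $0\le s_{j+1}-s_j\le C\tau_j/j^2$. Draw $X_j$ from the density proportional to $e^{-W_{\tau_j}}$, and estimate $\ell(1)-\ell(0)$ by $\sum_{j=1}^ns_jS_{\tau_j}(X_j)$. By Lemma 3, the variance is at most
$$Cd\sum_{j=1}^n\tau_j^\alpha/j^2=Cd/n.$$
The mean is $\sum_js_j\ell'(\tau_j)$. By concavity, it lies below $\ell(1)-\ell(0)$, and the gap is at most
$$\ell(\tau_1)-\ell(0)+\sum_{j<n}(s_{j+1}-s_j)\ell'(\tau_j)\le\frac{Cd}{n^2}+Cd\sum_{j<n}\frac{\tau_j^\alpha}{j^2}\le\frac{Cd}n.$$

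Combine the three log-ratios, with the appropriate signs, and add $\frac d2\log2\pi$. The resulting estimator has conditional mean squared error at most $C(d/n+d^2/n^2)\le Cd/N$. Markov's inequality completes the proof. ∎

## B The lower bound

### B.1 Perturbing one sampled distribution

**Lemma 4 (Approximate concavity of the log-normalization).** *Let $V,w$ be $C^2$ functions with $\nabla^2V\succeq\frac12\mathrm{Id}$ and $\|\nabla^2w\|_{\rm op}\le\lambda\le\frac14$ everywhere. Fix $(\Phi,\Sigma)$ and set*
$$U(z)=\Phi(z,V_\Sigma(z)),\qquad U_\pm(z)=\Phi\big(z,(V\pm w)_\Sigma(z)\big).$$
*Let $Z,Z_\pm$ be the integrals of $e^{-U},e^{-U_\pm}$, and assume $0<Z<\infty$. Let $U(z_0)<\infty$, let $u_0$ attain the minimum defining $V_\Sigma(z_0)$, and assume $\nabla w(y_0)=0$ at $y_0=z_0-\Sigma^{1/2}u_0$. Then*
$$\frac{Z_+Z_-}{Z^2}\le\exp\Big(32\lambda^2\big(d+U(z_0)-\inf U\big)\Big).$$

*Proof.* Put $\eta=8\lambda^2\le\frac12$. Given any points $y_\pm$, write $y_\pm=\bar y\pm a$ and $b=\bar y-y_0$. Since $|\nabla w(y)|\le\lambda|y-y_0|$,
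$$\tfrac12|w(y_+)-w(y_-)|\le\lambda|a||b|+\tfrac\lambda2|a|^2\le\tfrac14\big(|a|^2+\eta|b|^2\big).$$
Give $y_+,y_-,y_0$ the weights $\frac{1-\eta}2,\frac{1-\eta}2,\eta$. Their variance is $(1-\eta)(|a|^2+\eta|b|^2)$. By strong convexity, Jensen's inequality for $V$ has slack at least a quarter of this variance. Hence
$$V\big((1-\eta)\bar y+\eta y_0\big)\le\tfrac{1-\eta}2\big[(V+w)(y_+)+(V-w)(y_-)\big]+\eta V(y_0).\tag{4}$$

Now take any $z_\pm$, with midpoint $\bar z$, and let $u_\pm$ attain the minima defining $(V\pm w)_\Sigma(z_\pm)$. Use the same weighted average of $u_+,u_-,u_0$ as a candidate for $V_\Sigma((1-\eta)\bar z+\eta z_0)$. Applying (4) to $y_\pm=z_\pm-\Sigma^{1/2}u_\pm$ and using the convexity of $|u|^2$ gives the analogue of (4) for the envelopes. Monotonicity and convexity of $\Phi$ then give
$$U\big((1-\eta)\bar z+\eta z_0\big)\le\tfrac{1-\eta}2\big[U_+(z_+)+U_-(z_-)\big]+\eta U(z_0).$$
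By the Prékopa–Leindler inequality and a change of variables,
$$\sqrt{Z_+Z_-}\le(1-\eta)^{-d}\int\exp\Big(-\frac{U(z)-\eta U(z_0)}{1-\eta}\Big)dz\le(1-\eta)^{-d}\,Z\,e^{\frac\eta{1-\eta}(U(z_0)-\inf U)}.$$
Both $-\log(1-\eta)$ and $\eta/(1-\eta)$ are at most $2\eta$, which proves the claim. ∎

### B.2 The hard targets

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. Define
$$\varphi(x)=\chi\big(|x|/\sqrt d\big)\frac x{|x|},\qquad \xi(x)=\varphi(x)^{\otimes k}\in\mathbb R^{d^k}.$$
A parameter $\omega=(\theta,G)$ consists of a real number and a real $d^k\times d^k$ matrix. We write $|\omega|^2=\theta^2+\|G\|_F^2$ and set
$$h_\omega=\theta|\xi|^2+\xi^\top G\,\xi,\qquad V_\omega=\tfrac12|x|^2+h_\omega,\qquad\|\omega\|_*=\sup_x\|\nabla^2h_\omega(x)\|_{\rm op}.$$
For the Gaussian statement in Theorem 2, take $k=1$ and use $\xi(x)=x/\sqrt d$ instead.

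**Lemma 5 (Properties of the targets).** *Let $1\le N\le(cd/k)^k$, let $P$ be an orthogonal projector of rank at most $N$, and let $v=(1,-P)$, so that $h_v=|(\mathrm{Id}-P)\xi|^2$.*

*(a) We have $\|v\|_*\le Ck^2/d$.*

*(b) If the coordinates of $\omega$ are independent $\mathcal N(0,\sigma^2)$, then $\mathbb E\|\omega\|_*\le C\sigma\sqrt{k^5/d}$.*

*(c) If $\|\omega\|_*\le\frac12$, then $V_\omega\in\mathcal S$, and $\mathbb Eh_v(X)\ge\frac12$ when $X$ has density proportional to $e^{-V_\omega}$.*

*Proof.* We have $|\varphi|\le1$. For $j\le3$, the $j$-th derivative of $\varphi$, viewed as a multilinear map, has norm at most $Cd^{-j/2}$. The Leibniz rule gives
$$\|D^j(\varphi^{\otimes m})\|\le Cm^jd^{-j/2}\qquad(j\le3).\tag{5}$$
This proves (a).

For (b), the term in $\theta$ is handled by (a) with $P=0$. The term in $G$ is the supremum, over $x$ and unit vectors $e$, of
$$\big|\langle G,D^2(\varphi^{\otimes2k})(x)[e,e]\rangle\big|.$$
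Since $\varphi$ is homogeneous of degree zero for $|x|\ge\sqrt d/4$, we may restrict to $|x|\le\sqrt d$. By (5), the vectors paired with $G$ have norm at most $Ck^2/d$ and are $Ck^3/d$-Lipschitz in $(x/\sqrt d,e)$. Dudley's entropy bound shows that the expected supremum is at most
$$C\sigma\frac{k^2}d\int_0^1\sqrt{d\log(Ck/r)}\,dr\le C\sigma\sqrt{k^5/d}.$$

For (c), the function $h_\omega$ is even and vanishes near $0$. Thus $V_\omega\in\mathcal S$ and $X$ is centered. The density of $X$ is at most $(4\pi/3)^{-d/2}$, and the ball of radius $\sqrt d/4$ has volume at most $(\pi e/8)^{d/2}$. Hence
$$\mathbb E|\xi(X)|^2\ge1-(3e/32)^{d/2}\ge\tfrac34,$$
where we used $d\ge1/c\ge3$.

By strong convexity, $X$ is subgaussian, so $\mathbb E\langle X,e\rangle^{2k}\le(Ck)^k$ for $|e|\le1$. Also, $\varphi(X)$ is $X$ times a scalar in $[0,8/\sqrt d]$. Let $\Gamma=\mathbb E\,\xi(X)\xi(X)^\top$ and let $X'$ be an independent copy of $X$. Then
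$$\|\Gamma\|_F^2=\mathbb E\langle\varphi(X),\varphi(X')\rangle^{2k}\le(Ck/d)^k.$$
For small $c$, it follows that $\mathbb E|P\xi(X)|^2=\mathrm{tr}(P\Gamma)\le\sqrt N\|\Gamma\|_F\le\frac14$. This proves (c).

In the Gaussian case, $\|v\|_*\le2/d$ and $\|\omega\|_*\le2(|\theta|+\|G\|_{\rm op})/d$, which give (a) and (b). For (c), $\mathrm{Cov}(X)\succeq\frac23\mathrm{Id}$ gives $\mathbb Eh_v(X)\ge\frac23(1-N/d)\ge\frac12$. ∎

### B.3 Estimation error

Choose $\sigma=c_0\sqrt{d/k^5}$, with $c_0$ a small universal constant, and draw $\omega$ from the prior
$$\rho_0(\omega)\propto e^{-|\omega|^2/(2\sigma^2)}\,\mathbf 1\{\|\omega\|_*\le\tfrac14\}.$$
By Lemma 5(b) and Markov's inequality, we can arrange that
$$\mathbb P(\|\omega\|_*>\tfrac18)\le0.01.\tag{6}$$
Fix the seed of the method, and assume without loss of generality that it makes exactly $N$ calls.

Associate a point $y_i$ with each call. For an evaluation, it is the queried point. For a sampling call $(\Phi_i,\Sigma_i)$ returning $z_i$, it is $y_i=z_i-\Sigma_i^{1/2}u_i$, where $u_i$ attains the minimum in the envelope. Writing $V=V_\omega$, the optimality condition gives
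$$z_i=y_i+\Sigma_i\nabla V(y_i),\qquad\nabla V_{\Sigma_i}(z_i)=\nabla V(y_i),$$
$$V_{\Sigma_i}(z_i)=V(y_i)+\tfrac12\big|\Sigma_i^{1/2}\nabla V(y_i)\big|^2.$$
Each answer is therefore equivalent to the triple $(y_i,V(y_i),\nabla V(y_i))$.

For a sampling call, let $U_{i,\omega}(z)=\Phi_i(z,(V_\omega)_{\Sigma_i}(z))$ and $Z_i(\omega)=\int e^{-U_{i,\omega}}$.

**Lemma 6 (The posterior).** *Given all the answers, $\omega$ lies in the affine space $\mathcal A$ of parameters having the observed values and gradients at $y_1,\dots,y_N$. Its conditional density with respect to Lebesgue measure on $\mathcal A$ is*
$$\rho(\omega)\propto\rho_0(\omega)\prod_{\text{sampling calls }i}\frac{\det\big(\mathrm{Id}+\Sigma_i\nabla^2V_\omega(y_i)\big)}{Z_i(\omega)}.$$

*Proof.* We use induction on the number of calls. Given the earlier answers, the next call is fixed.

For a sampling call, the map $y\mapsto y+\Sigma_i\nabla V_\omega(y)$ is a diffeomorphism of $\mathbb R^d$. It is bijective because the envelope has a unique minimizer, and its Jacobian determinant is at least $1$. Given $\omega$, the point $y_i$ thus has Lebesgue density
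$$e^{-U_{i,\omega}(z_i)}\det\big(\mathrm{Id}+\Sigma_i\nabla^2V_\omega(y_i)\big)/Z_i(\omega).$$
Conditioning on $y_i$ multiplies the current density of $\omega$ by this expression.

Next condition on $(V_\omega(y_i),\nabla V_\omega(y_i))$. For fixed $y_i$, this is an affine function of $\omega$. By Fubini's theorem, the conditioning restricts the density to a fiber of that function. On the fiber, $U_{i,\omega}(z_i)$ is constant, so the exponential factor drops out. For an evaluation, only this last conditioning occurs. ∎

**Proof of Theorem 2.** Let $\varepsilon=c\sqrt{d/(k^5N)}$ and $\delta=5\varepsilon$. Write $F(\omega)=\log\int e^{-V_\omega}$, and let $\hat F$ be the output of the method.

*A direction that changes no answer.* Let $P$ project onto the span of $\xi(y_1),\dots,\xi(y_N)$, and let $v=(1,-P)$. This vector is determined by the answers, and $|v|^2\le2N$. The nonnegative function $h_v$ vanishes at each $y_i$, and hence so does its gradient. Thus $v$ is parallel to $\mathcal A$. By Lemma 5(a), for small $c$,
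$$\|\delta v\|_*\le\lambda:=C\delta k^2/d\le\tfrac18.$$

By Lemma 5(c), $\frac d{ds}F(\omega+sv)\le-\frac12$ for $0\le s\le\delta$ and $\omega$ in the support of the prior. Therefore $F(\omega+\delta v)<F(\omega)-2\varepsilon$. Conditionally on the answers,
$$\mathbb P(|F(\omega)-\hat F|\le\varepsilon)\le\mathbb P(F(\omega)\ge\hat F-\varepsilon)-\mathbb P(F(\omega+\delta v)\ge\hat F-\varepsilon).$$
The right side is at most the total variation distance between $\rho$ and its translate by $\delta v$. That distance is at most $\sqrt{2(1-H)}$, where
$$H=\int_{\mathcal A}\sqrt{\rho(\omega)\rho(\omega+\delta v)}\,d\omega.$$
Averaging over the answers gives
$$\mathbb P(|F(\omega)-\hat F|\le\varepsilon)\le\sqrt{2\,\mathbb E(1-H)}.\tag{7}$$

*The posterior is nearly invariant in this direction.* Replacing $\delta$ by $-\delta$ does not change $H$. Averaging the two expressions and using the inequality of arithmetic and geometric means,
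$$H\ge\int_{\mathcal A}\rho\,Q^{1/4},\qquad Q(\omega)=\frac{\rho(\omega+\delta v)\rho(\omega-\delta v)}{\rho(\omega)^2}.$$
Suppose $\|\omega\|_*\le\frac18$. Then $\omega\pm\delta v$ lie in $\mathcal A$ and in the support of the prior, so all the $Z_i(\omega\pm\delta v)$ are positive and finite. By Lemma 6, $Q$ has three kinds of factors.

- The prior contributes $\exp(-\delta^2|v|^2/\sigma^2)\ge\exp(-2N\delta^2/\sigma^2)$.
- Each normalization contributes at least $\exp(-32\lambda^2(d+\Delta_i))$, where $\Delta_i=U_{i,\omega}(z_i)-\inf U_{i,\omega}$. This is Lemma 4 with $w=\delta h_v$ and $z_0=z_i$.
- Each determinant contributes $\det(M+E)\det(M-E)/\det(M)^2$, where $M=\mathrm{Id}+\Sigma_i^{1/2}\nabla^2V_\omega(y_i)\Sigma_i^{1/2}$ and $E=\delta\,\Sigma_i^{1/2}\nabla^2h_v(y_i)\Sigma_i^{1/2}$. Since $\pm E\preceq\lambda\Sigma_i\preceq2\lambda M$, this is at least $(1-4\lambda^2)^d\ge e^{-8d\lambda^2}$.

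Hence $Q\ge e^{-D}$ whenever $\|\omega\|_*\le\frac18$, where
$$D=\frac{2N\delta^2}{\sigma^2}+\lambda^2\sum_{\text{sampling calls }i}(40d+32\Delta_i).$$
Given $\omega$ and the earlier answers, $z_i$ is drawn from the log-concave density proportional to $e^{-U_{i,\omega}}$. Lemma 7 gives $\mathbb E\Delta_i\le d$. Therefore, for small $c$,
$$\mathbb ED\le\frac{2N\delta^2}{\sigma^2}+72\lambda^2dN\le\frac{Ck^5N\varepsilon^2}d=Cc^2\le0.4.$$

With (6), this gives $\mathbb E(1-H)\le0.01+\mathbb ED/4\le0.11$. By (7), the success probability under the prior is below $\frac12$. This holds for every seed, hence also for the randomized method. Some $\omega$ in the support of the prior therefore has success probability below $\frac12$, and $V_\omega\in\mathcal S$. ∎

## C Useful lemma

The following fact is classical, and we include its short proof.

**Lemma 7 (Mean energy).** *Let $U$ be convex on $\mathbb R^d$ with $0<Z=\int e^{-U}<\infty$, and let $X$ have density $e^{-U}/Z$. Then $\mathbb EU(X)\le\inf U+d$.*

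*Proof.* Such a function $U$ is bounded below. For $U(z_0)<\infty$ and $0<\eta<1$, convexity and Jensen's inequality give
$$(1-\eta)^{-d}Z=\int e^{-U((1-\eta)z+\eta z_0)}dz\ge Z\,\mathbb Ee^{\eta(U(X)-U(z_0))}\ge Ze^{\eta(\mathbb EU(X)-U(z_0))}.$$
Take logarithms, divide by $\eta$, let $\eta\to0$, and take the infimum over $z_0$. ∎
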